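# Dynamic Choice Over Menus with Arbitrary Correlation and a Common Prize

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker rents menus of tools until the first Poisson breakthrough. There are finitely many tools and states of nature, and arrival rates depend on the state in an arbitrary way. If all breakthroughs carry the same prize, a change of clock turns this bandit problem with dependent arms into a convex program. A plan is then optimal if and only if it satisfies an index condition along its own path. Some plan with $k$ phases earns a fraction $1-20/(k+1)^2$ of the optimal payoff, however many tools and states there are. A plan earning a fraction $1-\varepsilon$ can be computed in time polynomial in the input size and $1/\varepsilon$. If the prize depends on the state, an additive error of $\varepsilon$ times the largest prize is attainable in polynomial time for each fixed $\varepsilon$. If it depends on both the state and the tool, even slightly, such an approximation is NP-hard for small $\varepsilon$. In one such problem, with thirteen states, it is undecidable whether renting nothing is optimal at a given rational prior.

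**Keywords:** Multi-armed bandits, correlated arms, experimentation, convexity, computation

**JEL Classification Numbers:** C61, C63, D83

## 1 Introduction

Picture an engineer who is trying to catch an intermittent fault in a production line. She has a long list of possible causes, and she can lease monitoring instruments by the hour. Each instrument detects some causes quickly, some slowly, and some not at all. A quiet week on one instrument therefore changes her opinion of all the others. Leasing many at once shortens the wait but raises the bill, and she may also give up.

The head of a laboratory that has been promised a fee for solving a technical problem is in a similar position. She can keep several teams on the payroll, each following its own approach. The approaches rest on overlapping scientific hypotheses, so one team's lack of progress is bad news for some teams and good news for others.

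Both face a bandit problem in which the arms are menus and are correlated with each other. Francetich (2014) solves the case of two tools, exactly one of which is good, by value matching and smooth pasting. He points out that with more tools or states the belief becomes a vector, and that optimal strategies for general dependent arms have not been characterized. This difficulty leads Francetich and Kreps (2014) to study heuristics.

This paper solves the problem for any finite numbers of tools and states, any arrival rates, and any positive rental costs. It keeps two features of the two-tool model: the learning problem is over at the first breakthrough, and all breakthroughs are worth the same. The idea is to measure the passage of time by what it costs, in rent plus forgone interest on the prize. On this clock the problem is convex. Convexity gives a necessary and sufficient index condition and an explicit rule for giving up (Theorem 1). It also shows that a few changes of allocation suffice for near-optimality, and that they can be found in polynomial time (Theorem 2).

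I then ask how far the common prize can be relaxed. If the prize depends on the state, the problem can still be approximated in polynomial time, to any fixed additive accuracy (Theorem 3). If it also depends on the tool, such approximation is NP-hard and the exact rule for giving up is undecidable, even when all prizes are nearly equal (Theorem 4). In this class of problems, then, high-dimensional beliefs and correlation do not by themselves cause intractability.

The closest exact solutions assume that only one project can succeed. See Klein and Rady (2011) and Francetich (2014, 2018) for two Poisson arms, and Benkert and Letina (2024) for search among many projects. Arbitrary correlation has been studied with indivisible inspections, where one obtains constant-factor approximations (Chawla et al., 2020). There, even the expected time to a first success is NP-hard to approximate within a factor below 4 (Feige, Lovász and Tetali, 2004).

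Several ingredients are borrowed. Concavity of detection probabilities in effort is classical in search theory (Stone, 1975). It does not suffice here, because spending is chosen and stops at a random date. At each instant, the change of clock is the substitution of Charnes and Cooper (1962). The undecidability proof uses a matrix encoding of words in the manner of Paterson (1970), and the idea of computing with constant-rate motions from Asarin, Maler and Pnueli (1995) and Krishna et al. (2017). Daviaud et al. (2018) test counters with sums of exponentials, as I do.

Section 2 sets out the model, and Section 3 derives the convex program. Section 4 characterizes and approximates optimal plans. Section 5 treats unequal prizes, and Section 6 concludes. The appendix contains the proofs.

## 2 Framework

A decision maker (DM) has access to tools $i=1,\dots,n$. The state of nature $\omega$ lies in a finite set $\Omega$, on which she has a full-support prior $\pi$. Time is continuous, and she discounts at rate $\delta>0$.

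At each instant DM divides her time among menus. An *allocation* $u\in A$ records the share of time $u_i$ for which tool $i$ is in the menu. When all menus are available, $A=[0,1]^n$. Theorems 1–3 allow any polytope
$$A=\{u:\Gamma u\le\chi\}\subseteq[0,1]^n$$
that contains $0$ and the unit vectors. This covers caps on menu size and the usual bandit with one arm at a time. In the latter case an "arm" can stand for an entire menu with its own cost and rates, so interactions among tools are covered when the menus are listed explicitly.

Tool $i$ rents at rate $c_i>0$. In state $\omega$ it produces a breakthrough at rate $u_i\lambda_i(\omega)$, where the numbers $\lambda_i(\omega)\ge0$ are unrestricted. The first breakthrough yields a *prize* $W_i(\omega)\ge0$ and ends the problem. Equivalently, it reveals the state, and the prize includes the value of continuing with full information. The prize is *common* if $W_i(\omega)=W>0$ for all $i$ and $\omega$.

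The model of Francetich (2014) has two tools and two states. The favored tool has rate $\lambda^0$, the other has rate $0$, and both cost $c$. The prize is common and equals $W=1+(\lambda^0-c)/\delta$.

In statements about computation, all data are rational and the input size is their total length in binary.

## 3 Bayesian Updating and a Change of Clock

Before the first breakthrough there is only one history. A strategy is therefore a *plan*, a measurable map $u:[0,\infty)\to A$. Define
$$y(t):=\int_0^tu(\tau)\,d\tau,\qquad q_\omega(t):=\pi_\omega e^{-\lambda(\omega)\cdot y(t)},\qquad Q(t):=\sum_\omega q_\omega(t).$$
The probability of no breakthrough by $t$ is $Q(t)$, and the posterior is $q(t)/Q(t)$. Write $\mathbb E_t$ for expectation under this posterior. The payoff of the plan is
$$J(u)=\int_0^\infty e^{-\delta t}\sum_\omega q_\omega(t)\sum_iu_i(t)\big[\lambda_i(\omega)W_i(\omega)-c_i\big]\,dt.\tag{1}$$
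The value is $w(\pi):=\sup_uJ(u)$. Renting nothing pays $0$, so $w(\pi)\ge0$.

If the prize $W(\omega)$ does not depend on the tool, integration by parts gives $J(u)=\mathbb E_0[W(\omega)]-L(u)$, where
$$L(u):=\int_0^\infty e^{-\delta t}\sum_\omega q_\omega(t)\big[\delta W(\omega)+c\cdot u(t)\big]\,dt.\tag{2}$$
While she waits, DM loses interest on the prize and pays rent. The loss (2) multiplies spending by the probability of still waiting, and it need not be convex in $u$.

Now let the prize be common, put $\gamma:=c/W$, and define the clock
$$s(t):=\delta t+\gamma\cdot y(t).$$
Let $z(s)$ be cumulative use when this clock reads $s$, so that $z(s(t))=y(t)$. Its velocity $v=u/(\delta+\gamma\cdot u)$ ranges over
$$B:=\Big\{\frac{u}{\delta+\gamma\cdot u}:u\in A\Big\}.$$
Call $z$ a *path* if it is Lipschitz, $z(0)=0$, and $z'\in B$ almost everywhere. Lemma A1 shows that $B$ is a polytope and that paths correspond one-to-one to plans.

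Substituting $(\delta W+c\cdot u)\,dt=W\,ds$ and $\delta t=s-\gamma\cdot z$ in (2) gives
$$J=W\int_0^\infty e^{-s}f(z(s))\,ds,\qquad f(z):=1-\sum_\omega\pi_\omega e^{-(\lambda(\omega)-\gamma)\cdot z}.\tag{3}$$
The function $f$ is concave, with $f(0)=0$. Hence DM maximizes a concave objective over a convex set of paths, whatever the correlation among the tools.

## 4 Optimal Strategy

Fix a plan. Let $J_\omega(t)$ be its continuation payoff at $t$, given state $\omega$ and no breakthrough so far. Define the *index* of tool $i$ by
$$I_i(t):=\mathbb E_t\big[\lambda_i(\omega)\,(W-J_\omega(t))\big].$$
This is the expected product of the tool's arrival rate and the gain from having the prize now rather than continuing. Unlike a Gittins index, it depends on the rest of the plan.

**Theorem 1.** *Assume a common prize. An optimal plan exists, and the following hold.*

1. *A plan is optimal if and only if, for almost every $t$, $u(t)$ maximizes $(I(t)-c)\cdot\hat u$ over $\hat u\in A$. When $A=[0,1]^n$, this says that $u_i(t)=1$ if $I_i(t)>c_i$ and $u_i(t)=0$ if $I_i(t)<c_i$.*
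2. *Renting nothing is optimal if and only if $W\,\mathbb E_0[\lambda_i]\le c_i$ for every $i$.*
3. *All optimal plans generate the same posterior at each reading of the clock $s$. If the matrix with entries $\lambda_i(\omega)W-c_i$ has rank $n$, the optimal plan is unique up to a null set of dates.*

The condition in part 1 is Pontryagin's necessary condition, and the substance of the theorem is that it is also sufficient. To verify a plan, one need not solve a Bellman equation or consider any belief that the plan does not visit.

As an illustration, let $A=[0,1]^n$ and suppose that $\sum_i\lambda_i(\omega)=\lambda^0$ in every state. The full menu then leaves beliefs unchanged. If it is held until the breakthrough, $W-J_\omega=(\delta W+\sum_jc_j)/(\lambda^0+\delta)$. Holding it is therefore optimal if and only if
$$\mathbb E_0[\lambda_i]\ \ge\ \frac{(\lambda^0+\delta)\,c_i}{\delta W+\sum_jc_j}\quad\text{for every }i.$$
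In the two-tool model, this says that each state has probability at least $\frac{\lambda^0+\delta}{\lambda^0+\delta+c}\frac{c}{\lambda^0}$. That is the cutoff found by Francetich (2014).

An optimal plan may revise its allocation many times, but few of these revisions matter. Say that a plan has *$k$ phases* if it holds a constant allocation on each of at most $k$ consecutive intervals and then rents nothing.

**Theorem 2.** *Assume a common prize.*

1. *Some plan with one phase earns at least $(1-1/e)\,w(\pi)$.*
2. *For every $k\ge1$, some plan with $k$ phases earns at least $\big(1-\frac{20}{(k+1)^2}\big)\,w(\pi)$.*
3. *A plan with $O(\varepsilon^{-1/2})$ phases that earns at least $(1-\varepsilon)\,w(\pi)$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

These guarantees concern profit net of rent. The fractions do not depend on the numbers of tools and states, on the rates and costs, or on patience. In particular, the best heuristic of the form "choose one allocation and a deadline" always earns at least 63 percent of the optimum.

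## 5 Unequal Prizes

Theorem 1 can fail if the prize depends on the state. Take one tool and two equally likely states, with rates $(1,100)$, prizes $(3/2,0)$, and $c=\delta=1$. If DM rents nothing, the index is $3/4<c$. Yet renting until the breakthrough pays $\frac18-\frac1{202}>0$.

However, the loss (2) is still convex among plans with the same schedule of total spending. That schedule is a single scalar function, regardless of the numbers of tools and states, and one can search over it.

**Theorem 3.** *Assume that the prize depends only on the state. A plan that earns at least $w(\pi)-\varepsilon\max_\omega W(\omega)$ can be computed in time $2^{O(\varepsilon^{-3})}$ times a polynomial in the input size.*

If it also matters which tool produces the breakthrough, the picture changes.

**Theorem 4.** *Fix a rational $\eta\in(0,1)$. Consider problems with $A=[0,1]^n$, equal rental rates, and all prizes $W_i(\omega)$ in $[1-\eta,1]$.*

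1. *There is an $\varepsilon>0$ such that approximating $w(\pi)$ with additive error $\varepsilon$ is NP-hard.*
2. *There is one such problem, with rational data and thirteen states, for which no algorithm decides, given a rational prior, whether renting nothing is optimal.*

Under a common prize, DM gives up exactly when $n$ linear inequalities hold. Part 2 shows that no algorithmic test can replace these inequalities once prizes may differ, by however little.

## 6 Conclusion

When the first breakthrough settles the problem and carries a common prize, dynamic choice over menus is a convex problem under any correlation among the tools. Optimal plans are characterized by an index condition, and short, nearly optimal plans can be computed efficiently. Additive approximation extends to state-dependent prizes. Unless P = NP, it does not extend to prizes that also depend on the tool.

Two questions remain. I do not know whether the running time in Theorem 3 can be made polynomial in $1/\varepsilon$. Nor do the results cover models in which DM goes on learning after an inconclusive breakthrough.

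## A Proofs

Notation introduced inside a proof is local to it.

**Lemma A1.** *Assume a common prize. The set $B$ is a polytope, plans correspond one-to-one to paths up to null sets, and an optimal path exists. A path $z$ is optimal if and only if, for almost every $s$, $z'(s)$ maximizes $P(s)\cdot v$ over $v\in B$, where*
$$P(s):=\int_s^\infty e^{-r}\nabla f(z(r))\,dr.$$

*Proof.* The map $u\mapsto u/(\delta+\gamma\cdot u)$ has inverse $v\mapsto\delta v/(1-\gamma\cdot v)$. Hence
$$B=\{v:\ \delta\Gamma v\le(1-\gamma\cdot v)\chi,\ \ \gamma\cdot v\le1\}.$$
No point of the right-hand side has $\gamma\cdot v=1$. Such a point would satisfy $\Gamma v\le0$, which forces $v=0$ because $A$ is bounded.

Given a path, $t(s)=(s-\gamma\cdot z(s))/\delta$ has derivative between $1/(\delta+\sum_i\gamma_i)$ and $1/\delta$. It is therefore a bi-Lipschitz change of variable, and it recovers the plan. With $\kappa:=\delta/(\delta+\sum_i\gamma_i)$, every path satisfies
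$$e^{-s}e^{-(\lambda(\omega)-\gamma)\cdot z(s)}\le e^{-\delta t(s)}\le e^{-\kappa s}.\tag{4}$$

Since $B$ is compact and convex, the set of paths is compact under locally uniform convergence. By (4) and dominated convergence, the objective (3) is continuous on this set, so it attains its maximum.

The bound (4) also justifies differentiating under the integral and changing the order of integration. The derivative of (3) at $z$ toward another path $\hat z$ is
$$W\int_0^\infty e^{-s}\nabla f(z)\cdot(\hat z-z)\,ds=W\int_0^\infty P\cdot(\hat z'-z')\,ds.$$
By concavity, $z$ is optimal if and only if this is nonpositive for every $\hat z$. As $\hat z'(s)$ can be chosen measurably to be a vertex of $B$ that maximizes $P(s)\cdot v$, this is the stated condition. □

**Proof of Theorem 1.** Existence is part of Lemma A1. Fix a plan and define
$$\ell_\omega(t):=\int_t^\infty e^{-\delta\tau}q_\omega(\tau)\,(\delta+\gamma\cdot u(\tau))\,d\tau,$$
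$$K:=e^{-\delta t}Q-\sum_\omega\ell_\omega,\qquad\varphi:=\sum_\omega\lambda(\omega)\ell_\omega-e^{-\delta t}Q\,\gamma.$$
The integration by parts behind (2) gives $W\ell_\omega=e^{-\delta t}q_\omega(W-J_\omega)$. Thus $\varphi=e^{-\delta t}Q\,(I-c)/W$, a positive multiple of $I-c$. Viewed as a function of calendar time,
$$P=\sum_\omega(\lambda(\omega)-\gamma)\ell_\omega=\varphi+K\gamma.$$

The functions $K,\varphi,P$ are Lipschitz and vanish as $t\to\infty$. Differentiation gives, almost everywhere,
$$\dot K=-e^{-\delta t}\sum_\omega q_\omega(\lambda(\omega)-\gamma)\cdot u,\qquad\dot\varphi\cdot u=\delta\dot K,\qquad\dot P\cdot v=\dot K,\tag{5}$$
where $v=u/(\delta+\gamma\cdot u)$. Moreover, for every $\hat u\in A$ and the corresponding $\hat v\in B$,
$$P\cdot\hat v-K=\frac{\varphi\cdot\hat u-\delta K}{\delta+\gamma\cdot\hat u}.\tag{6}$$

We use an envelope fact. Let $p(t)$ be Lipschitz, and let $x(t)$ maximize $p(t)\cdot x$ over a fixed compact set for almost every $t$. Then the maximum $m(t)$ is Lipschitz, and $\dot m=\dot p\cdot x$ almost everywhere. Indeed, $\tau\mapsto m(\tau)-p(\tau)\cdot x(t)$ attains its minimum at $\tau=t$.

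Suppose that $u$ maximizes $\varphi\cdot\hat u$ at almost every date. By the envelope fact and (5), the maximum has derivative $\delta\dot K$. It vanishes at infinity, so it equals $\delta K$. Then (6) shows that $P\cdot\hat v\le K$ on $B$, with equality at $v$. By Lemma A1, the plan is optimal.

Conversely, suppose that the plan is optimal, so that $v$ maximizes $P\cdot\hat v$ at almost every date. The same argument shows that this maximum equals $K$. Then (6) shows that $u$ maximizes $\varphi\cdot\hat u$. This proves part 1.

For $u\equiv0$ we have $I_i=W\,\mathbb E_0[\lambda_i]$. Part 2 follows because $A$ lies in the nonnegative orthant and contains the unit vectors.

For part 3, take two optimal paths. Their average is a path, and the exponential function is strictly convex. They must therefore give the same value to $(\lambda(\omega)-\gamma)\cdot z(s)$ for all $\omega$ and $s$. These values determine the posterior, and under the rank condition they determine $z(s)$. □

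**Lemma A2.** *Assume a common prize. If $z$ is an optimal path, then $g(s):=f(z(s))$ is concave and nondecreasing.*

*Proof.* If $g$ is not concave, there is an interval on whose interior $g$ lies strictly below its chord. Replace $z$ on that interval by linear interpolation between its endpoints. The result is a path, because $B$ is convex. Since $f$ is concave, its values along the new path lie weakly above the chord. This contradicts optimality.

If the concave function $g$ decreases somewhere, it decreases from then on. Stopping the path at that point is feasible, because $0\in B$, and is strictly better. □

The algorithms below rely on the ellipsoid method (Grötschel, Lovász and Schrijver, 1988). It minimizes a convex function over an explicitly given rational polytope, with additive error $2^{-b}$, in time polynomial in $b$, the size of the polytope's description, and the logarithm of a bound on the gradient. It requires that values and gradients on the polytope be computable in time polynomial in the input size and the number of digits requested.

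**Proof of Theorem 2.** Let $z$ be optimal and let $g=f\circ z$, so that $w(\pi)=W\int_0^\infty e^{-s}g(s)\,ds$.

*Part 1.* Put $\bar v:=\int_0^\infty e^{-s}z(s)\,ds=\int_0^\infty e^{-s}z'(s)\,ds$, which lies in $B$. Jensen's inequality gives $Wf(\bar v)\ge w(\pi)$. The path $\min\{s,1\}\,\bar v$ has one phase, and by concavity $f\ge\min\{s,1\}f(\bar v)$ along it. Finally, $\int_0^\infty e^{-s}\min\{s,1\}\,ds=1-1/e$.

*Part 2.* Let $\theta$ be a right angle divided by $k+1$, and define $s_0,\dots,s_k$ by
$$e^{-s_j}=\cos^2(j\theta).$$
For any function on $[0,\infty)$, let a tilde denote its linear interpolation at these points, held constant after $s_k$. Then $\tilde z$ is a path with $k$ phases, and $f\circ\tilde z\ge\tilde g$ by concavity. Since $8\theta^2<20/(k+1)^2$, it suffices to prove
$$\int_0^\infty e^{-s}(g-\tilde g)\,ds\le8\theta^2\int_0^\infty e^{-s}g\,ds.\tag{7}$$

By Lemma A2, $g(s)=\int\min\{s,a\}\,\nu(da)$ for a nonnegative measure $\nu$ on $(0,\infty]$. Both sides of (7) are linear in $g$. So we may take $g(s)=\min\{s,a\}$, for which $\int_0^\infty e^{-s}g\,ds=1-e^{-a}$.

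If $a>s_k$, then $\tilde g=\min\{s,s_k\}$. The relative error is at most $e^{-s_k}=\sin^2\theta\le\theta^2$.

Otherwise $s_j<a\le s_{j+1}$ for some $j<k$. Put $h:=s_{j+1}-s_j$. The graph of $g-\tilde g$ is a triangle over $[s_j,s_{j+1}]$ with area $(a-s_j)(s_{j+1}-a)/2\le(a-s_j)h/2$. We also have
$$1-e^{-a}\ge\frac{a-s_j}{h}\sin^2((j+1)\theta),\qquad h=\int_{j\theta}^{(j+1)\theta}2\tan x\,dx\le2\theta\tan((j+1)\theta),$$
where the first inequality uses the concavity of $1-e^{-a}$. The relative error is therefore at most
$$\frac{h^2\cos^2(j\theta)}{2\sin^2((j+1)\theta)}\le2\theta^2\,\frac{\cos^2(j\theta)}{\cos^2((j+1)\theta)}=2\theta^2\,\frac{\sin^2((k-j+1)\theta)}{\sin^2((k-j)\theta)}\le8\theta^2.$$

*Part 3.* If the inequalities in part 2 of Theorem 1 hold, output the plan that rents nothing. Otherwise $d:=\mathbb E_0[\lambda_i]-\gamma_i>0$ for some $i$.

We first bound the value from below. Let $\bar\lambda:=\max_\omega\lambda_i(\omega)$. While tool $i$ is rented alone, $\mathbb E_t[\lambda_i]$ falls at a rate equal to the posterior variance of $\lambda_i$, which is at most $\bar\lambda^2$. Renting it for a time $\tau:=\min\{d/(2\bar\lambda^2),\,1/(\delta+\bar\lambda)\}$ thus earns at least $\underline w:=Wd\tau/6$. This is a positive rational number of polynomial length.

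Choose $k=O(\varepsilon^{-1/2})$ with $20/(k+1)^2\le\varepsilon/3$. Consider paths that have constant velocity $v_j\in B$ on $[s_{j-1},s_j]$ and stop at $s_k$. Their payoff (3) is a concave function of $(v_1,\dots,v_k)$ on the polytope $B^k$. Up to a constant, it is a weighted sum of $(k+1)|\Omega|$ integrals of exponentials of affine functions of $s$, and by (4) all the exponents are nonpositive. Its values and gradients therefore meet the requirements of the ellipsoid method.

Maximize it with error at most $\varepsilon\underline w/3$. Phase $j$ of the resulting plan has allocation $\delta v_j/(1-\gamma\cdot v_j)$ and duration $(s_j-s_{j-1})(1-\gamma\cdot v_j)/\delta$. Rounding the durations to polynomially many digits changes (1) by at most $\varepsilon\underline w/3$. By part 2, the total loss is at most $\varepsilon w(\pi)$. □

**Proof of Theorem 3.** If all prizes are zero, rent nothing. Otherwise rescale prizes and costs so that $\max_\omega W(\omega)=1$. We take $1/\varepsilon$ to be an integer and obtain error $21\varepsilon$, which suffices. Put $S:=2/\varepsilon$, $h:=\varepsilon^2$, and $N:=S/h$.

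Use the clock $s=\delta t+c\cdot y$, with the polytope $B$ defined by $\gamma=c$. For a path $z$, let $a(s):=s-c\cdot z(s)=\delta t(s)$. Its slope lies in $[0,1]$.

*Truncation.* Take a plan with $J\ge\max\{0,w(\pi)-\varepsilon\}$, so that $L\le1$. Suppose that $e^{-\delta t}Q(t)>\varepsilon$ when the clock reads $S$. Then $\delta t<1/\varepsilon$, and (2) gives $\varepsilon\,c\cdot y(t)\le L\le1$. These imply $S<2/\varepsilon$, a contradiction. So $e^{-\delta t}Q(t)\le\varepsilon$ at that date, and stopping there loses at most $\varepsilon$.

*Discretization.* For a plan that rents nothing after the clock reads $S$, (2) becomes
$$L=\sum_\omega\pi_\omega\Big[\int_0^Se^{-\lambda(\omega)\cdot z(s)}\,dM^a_\omega(s)+W(\omega)\,e^{-a(S)-\lambda(\omega)\cdot z(S)}\Big],$$
where
$$M^a_\omega(s):=\int_0^se^{-a(r)}dr-(1-W(\omega))\big(1-e^{-a(s)}\big).$$
Whenever $a(0)=0$ and $a$ has slope in $[0,1]$, the function $M^a_\omega$ also has slope in $[0,1]$.

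Call $\alpha$ a *schedule* if it is continuous, $\alpha(0)=0$, and it has slope $0$ or $1$ on each interval $[(j-1)h,jh]$. There are $2^N$ schedules. For each of them, let $Z_\alpha$ be the polytope of all $(z_1,\dots,z_N)$ such that, with $z_0=0$,
$$z_j-z_{j-1}\in hB,\qquad0\le jh-c\cdot z_j-\alpha(jh)\le h\qquad\text{for all }j.$$
On $Z_\alpha$ define
$$L_\alpha:=\sum_\omega\pi_\omega\Big[\sum_{j=1}^Ne^{-\lambda(\omega)\cdot z_j}\big(M^\alpha_\omega(jh)-M^\alpha_\omega((j-1)h)\big)+W(\omega)\,e^{-\alpha(S)-\lambda(\omega)\cdot z_N}\Big].$$
This function is convex, because its coefficients are nonnegative.

The grid values $z_j=z(jh)$ of any path lie in $Z_\alpha$ for the schedule with $\alpha(jh)=h\lfloor a(jh)/h\rfloor$. Conversely, every point of $Z_\alpha$ defines a plan by linear interpolation.

*Error bound.* Consider a path stopped at $S$ whose grid values lie in $Z_\alpha$. On $[0,S]$ we have $|a-\alpha|\le2h$, and so $|M^a_\omega-M^\alpha_\omega|\le2h(S+1)$. The function $e^{-\lambda(\omega)\cdot z(s)}$ starts at $1$ and is positive and nonincreasing. Three changes take $L$ to $L_\alpha$:

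- Replacing $M^a_\omega$ by $M^\alpha_\omega$ changes the integral by at most $2h(S+1)$, by integration by parts.
- Replacing the integrand by its value at the right end of each grid interval changes it by at most $h$.
- Replacing $a(S)$ by $\alpha(S)$ changes the last term by at most $2h$.

Hence $|L-L_\alpha|\le h(2S+5)\le9\varepsilon$.

Minimize $L_\alpha$ with error $\varepsilon$ over each nonempty $Z_\alpha$, and output the plan that has the lowest value found. Its payoff falls short of $w(\pi)$ by at most $2\varepsilon+18\varepsilon+\varepsilon$. Since $N=2\varepsilon^{-3}$, the running time is as claimed. □

**Proof of Theorem 4, part 1.** Given a directed graph without loops on $n$ vertices, let $\mu$ be the largest fraction of edges that point forward in an ordering of the vertices. There is an $\varepsilon_0>0$ such that approximating $\mu$ with additive error $\varepsilon_0$ is NP-hard. This follows from the MAX SNP-hardness of the maximum acyclic subgraph problem (Papadimitriou and Yannakakis, 1991), the theorem of Arora et al. (1998), and the bound $\mu\ge1/2$.

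Let the tools be the vertices and the states be the edges, with a uniform prior. Fix an integer $R\ge6/(\eta\varepsilon_0)$. In state $(i,j)$, tool $i$ has rate $1$ and prize $1$, while tool $j$ has rate $R^2$ and prize $1-\eta$. All other tools have rate $0$ and prize $1$. Set $\delta$ and all rental rates equal to $1/(nR^2)$.

Renting the tools one at a time in a best order, each for a time $R$, earns at least
$$e^{-1/R}(1-e^{-R})(1-\eta+\eta\mu)-1/R\ \ge\ 1-\eta+\eta\mu-3/R.$$

Conversely, take any plan. Order the tools by the date, possibly infinite, at which $y_i$ reaches $1/R$, breaking ties arbitrarily. Suppose that $j$ precedes $i$. In state $(i,j)$, tool $i$ can produce the first breakthrough only if it succeeds within its first $1/R$ units of use, or tool $j$ fails throughout its own first $1/R$ units. This has probability at most $1/R+e^{-R}\le2/R$. So the plan earns at most $1-\eta+\eta\mu+2/R$.

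An estimate of $w(\pi)$ with error $\eta\varepsilon_0/2$ therefore gives $\mu$ with error at most $\varepsilon_0$. □

**Proof of Theorem 4, part 2.** The proof makes the posterior carry out a computation, in such a way that renting is profitable exactly when the computation succeeds.

*Step 1: An undecidable question.* There is a fixed list of pairs of words $(g_j,h_j)$, $j=1,\dots,k$, for which no algorithm decides, given a word $x$, whether
$$g_{j_1}\cdots g_{j_l}=x\,h_{j_1}\cdots h_{j_l}$$
for some sequence of indices. This is the modified Post correspondence problem of a universal Turing machine, in which only the initial pair depends on the input (Hopcroft and Ullman, 1979, Section 8.5). Call $x$ *solvable* if such a sequence exists.

Read each word $g$ as an integer $\langle g\rangle$ written in some base $m$ with nonzero digits, and put
$$M_j:=\begin{pmatrix}m^{|g_j|}&0&\langle g_j\rangle\\0&m^{|h_j|}&\langle h_j\rangle\\0&0&1\end{pmatrix},\qquad v^x:=\begin{pmatrix}0\\\langle x\rangle\\1\end{pmatrix}.$$
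Let $\mathcal O$ consist of $v^x$ and its images under all products of these matrices. Each $v\in\mathcal O$ is a nonnegative integer vector with $v_3=1$. The word $x$ is solvable if and only if some $v\in\mathcal O$ has $v_1=v_2$.

*Step 2: The rental problem.* A *position* is a vector $\xi=(\sigma,a,b)\in\mathbb R\times\mathbb R^3\times\mathbb R^3$. Define
$$\psi(r):=2^r+2^{-r}-2,\qquad\Psi(a):=2^{a_1}+2^{a_2}+2^{a_3}+2^{-a_1-a_2-a_3}-4.$$
Both functions vanish at the origin, where they have a nondegenerate minimum. They are strictly convex and grow exponentially, so each is bounded below by a positive multiple of the squared norm.

Each tool has a direction $d_i$ and a penalty, as follows. Here $j=1,\dots,k$, and $e_l$, $l=1,2,3$, are the unit vectors of $\mathbb R^3$.

| Tool | Direction $d_i$ | Penalty |
|---|---|---|
| up | $(1,0,0)$ | $\Psi(b)$ |
| down | $(-1,0,0)$ | $\Psi(a)$ |
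| $(j,l)$ | $(0,-e_l,M_je_l)$ | $\psi(\sigma-2j)$ |
| $(0,l)$ | $(0,e_l,-e_l)$ | $\psi(\sigma)$ |
| cash | $0$ | $\Psi(b)+\psi(a_1-a_2)$ |

Let $G_i(\xi)$ be minus the penalty of tool $i$, plus a rational bonus $\beta\in(0,1)$ if $i$ is cash. Then
$$G_i(\xi)=\sum_{\omega\in\Omega}k_i(\omega)\,2^{\omega\cdot\xi},$$
with rational coefficients $k_i(\omega)$ and a set $\Omega\subset\mathbb Z^7$ of thirteen exponents. These are zero, two for $\sigma$, four for $a$, four for $b$, and two for $a_1-a_2$.

Take $\Omega$ as the set of states. For a large integer $\Lambda$, set $\delta=1$ and
$$\lambda_i(\omega):=\Lambda-\omega\cdot d_i,\qquad c_i:=(1-\eta/2)\Lambda,\qquad W_i(\omega):=\frac{c_i+k_i(\omega)}{\lambda_i(\omega)}.$$
For large $\Lambda$, the rates are positive and the prizes lie in $[1-\eta,1]$. The constants $\beta$ and $\Lambda$ are fixed in Step 6, independently of $x$.

Given $x$, put $\xi_0:=(1,v^x,0)$ and take the rational prior $\pi_\omega\propto2^{\omega\cdot\xi_0}$. We show that $w(\pi)>0$ if and only if $x$ is solvable.

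For a plan, define the *effort* measures $d\mu_i:=u_i\,dt/\ln2$, and let $\mu:=\sum_i\mu_i$. Put
$$\xi(t):=\xi_0+\sum_id_i\,\mu_i[0,t],\qquad\rho(t):=e^{-t}\,2^{-\Lambda\mu[0,t]}.$$
Then $e^{-t}q_\omega(t)$ equals $\rho(t)2^{\omega\cdot\xi(t)}$ times a positive constant that does not depend on $\omega$ or $t$. By (1), the payoff is a positive multiple of
$$\sum_i\int_0^\infty\rho(t)\,G_i(\xi(t))\,d\mu_i(t).\tag{8}$$

*Step 3: Solvable words give positive value.* Start at $(1,v,0)$ with $v\in\mathcal O$. Use up, the tools $(j,l)$, down, the tools $(0,l)$, and up, in that order, to follow the route
$$(1,v,0)\to(2j,v,0)\to(2j,0,M_jv)\to(0,0,M_jv)\to(0,M_jv,0)\to(1,M_jv,0).$$
No penalty is incurred. If $x$ is solvable, repeating this reaches a position $(1,v,0)$ with $v_1=v_2$. Renting cash there makes (8) positive.

*Step 4: Profitable plans incur small penalties.* From now on, suppose that (8) is positive. Let $T$ be the first date at which the penalty of cash is at most $\beta$. This date exists, since otherwise every $G_i$ would be nonpositive throughout.

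Let $\Pi(t)$ be the total penalty of the tools other than cash over $[0,t]$, each integrated against its own effort, without the weight $\rho$. Cash contributes nothing positive to (8) before $T$. For $\Lambda\ge2$, the part of (8) after $T$ is at most $\beta\int_T^\infty\rho\,d\mu\le\beta\rho(T)$. Thus $\int_0^T\rho\,d\Pi\le\beta\rho(T)$. Since $\rho$ is decreasing,
$$\Pi(t)\le\beta\,2^{-\Lambda\mu[t,T]}\qquad\text{for all }t\le T.\tag{9}$$

*Step 5: Checkpoints.* Put $\tau_0:=0$ and $j_0:=1$. Let $\tau_r$ be the first date after $\tau_{r-1}$ at which $\sigma=2j_{r-1}\pm3/2$, and put $j_r:=j_{r-1}\pm1$ with the same sign. Let $\tau_1,\dots,\tau_R$ be those of these dates that do not exceed $T$, and set $\tau_{R+1}:=T$.

For $1\le r<R$, the coordinate $\sigma$ moves by at least $1$ between $\tau_r$ and $\tau_{r+1}$. Hence $R$ is finite, and (9) gives
$$\Pi(\tau_r)\le\varepsilon_r^2\le\varepsilon_r,\qquad\text{where }\ \varepsilon_r:=\sqrt\beta\;2^{-\Lambda\max\{R-r,0\}/2},\quad r=1,\dots,R+1.$$

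In what follows, norms are maximum norms, and constants in $O(\cdot)$ depend only on the matrices $M_j$.

For $1\le r\le R$, consider the interval that runs from the last visit of $\sigma$ to the value $j_{r-1}+j_r$ before $\tau_r$ until $\tau_r$. It lies within $[\tau_{r-1},\tau_r]$.

- If $j_r>j_{r-1}$, the tool up receives effort at least $1/2$ on this interval. So its penalty is at most $2\varepsilon_r^2$ at some date $t_r$ in the interval, and $b(t_r)=O(\varepsilon_r)$. Call $t_r$ a *rising* checkpoint.
- If $j_r<j_{r-1}$, the same argument gives a *falling* checkpoint $t_r$ with $a(t_r)=O(\varepsilon_r)$.

Count $t_0:=0$ and $t_{R+1}:=T$ as rising checkpoints. The definition of $T$ gives $b(T)=O(\varepsilon_{R+1})$.

On $[t_{r-1},t_r]$, the coordinate $\sigma$ stays within $3/2$ of $2j$, where $j=j_{r-1}$. Every tool $(j',l)$ with $j'\ne j$ has penalty at least $\psi(1/2)$ there, so it receives effort $O(\varepsilon_r)$. The change in $(a,b)$ over this interval is therefore
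$$(\Delta a,\Delta b)=O(\varepsilon_r)+\begin{cases}(-p,\,M_jp)&\text{if }1\le j\le k,\\(p,\,-p)&\text{if }j=0,\\(0,\,0)&\text{otherwise,}\end{cases}\tag{10}$$
for some vector $p\ge0$.

*Step 6: The plan tracks the computation.* For a constant $K\ge1$, put $E_0:=0$ and $E_r:=K(E_{r-1}+\varepsilon_r)$. We claim that if $K$ is large enough, depending only on the matrices, and all $E_r\le1/8$, then the following holds. For each $r$ there is a $v\in\mathcal O$ such that $(a,b)(t_r)$ is within $E_r$ of $(v,0)$ if $t_r$ is rising, and within $E_r$ of $(0,v)$ if $t_r$ is falling.

The claim holds for $r=0$. Suppose that it holds at $r-1$ with the vector $v$. Write $E:=E_{r-1}+\varepsilon_r$, so that $E\le1/(8K)$, and let $j=j_{r-1}$. There are three cases.

- *The two checkpoints have the same type.* Then $\Delta a=O(E)$ or $\Delta b=O(E)$. Each $M_j$ is invertible, so (10) shows that both are $O(E)$. Keep $v$.
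- *Rising, then falling.* Then $\Delta a=-v+O(E)$. If $1\le j\le k$, (10) gives $p=v+O(E)$ and $b(t_r)=M_jv+O(E)$, and we replace $v$ by $M_jv$. For any other $j$, (10) gives $\Delta a_3\ge-O(E)$. This contradicts $v_3=1$ when $K$ is large.
- *Falling, then rising.* Then $\Delta b=-v+O(E)$. If $j=0$, (10) gives $a(t_r)=v+O(E)$, and we keep $v$. For any other $j$, (10) gives $\Delta b_3\ge-O(E)$, again a contradiction.

Taking $K$ larger than all the implied constants proves the claim.

Now fix a rational $\beta>0$ with $\beta<\psi(1/2)$ and $3K^2\sqrt\beta\le1/8$. Then fix $\Lambda$ large enough for Step 2 and such that $2^{\Lambda/2}\ge2K$. For every $r\le R+1$,
$$E_r\le\sum_{i=1}^{R+1}K^{R+2-i}\varepsilon_i\le\sqrt\beta\,\Big(K+K^2\sum_{l\ge0}2^{-l}\Big)\le\frac18,$$
so the claim applies.

At date $T$, the vector $a$ is therefore within $1/8$ of some $v\in\mathcal O$. Also $\psi(a_1-a_2)\le\beta$, so $|a_1-a_2|<1/2$. It follows that $|v_1-v_2|<1$. These are integers, so they are equal and $x$ is solvable.

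Thus renting nothing is optimal exactly when $x$ is not solvable, and by Step 1 this cannot be decided. □
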